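# Exact asymptotics of covering numbers of Gaussian reproducing kernel Hilbert spaces, uniformly in the width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kühn [J. Complexity 27 (2011) 489–499] found the order of the metric entropy of the unit ball of the Gaussian reproducing kernel Hilbert space on $[0,1]^d$ for a fixed width $1/\sigma$, and asked whether an exact constant exists. We prove an asymptotic formula with an explicit main term and relative error $O(\log L/L)$, where $L=\log\frac1\varepsilon-\frac d2\log_+\sigma$. It holds *uniformly for all widths* and all $L_p$-norms, $1\le p\le\infty$. For fixed $\sigma$ it gives the constant $2^d/(d+1)!$ and the subsequent terms. For growing $\sigma$ it describes the whole transition, at $L\asymp\sigma^2$, between Kühn's rate and the rate once conjectured by Zhou. We also obtain uniform asymptotics for the small deviations of the associated Gaussian fields.

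*Keywords:* Covering numbers, Gaussian RKHS, singular values, obstacle problem, small deviations

## 1. Introduction

Error bounds for kernel methods in learning theory depend on the metric entropy of the hypothesis class. For the Gaussian kernel $\exp(-\sigma^2\|x-y\|_2^2)$, the parameter $\sigma$ is usually tuned to the sample size. One therefore needs the entropy as a function of the accuracy and of $\sigma$ simultaneously.

For an operator $T:X\to Y$ between real Banach spaces, let $\mathcal N(\varepsilon,T)$ be the least number of closed $\varepsilon$-balls in $Y$ covering the image of the unit ball. Let $H_\sigma([0,1]^d)$ be the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel. We study the embedding
$$I_{\sigma,d}:H_\sigma([0,1]^d)\to L_p([0,1]^d),$$
where $L_\infty$ stands for the space of continuous functions. Put $\ell=\log\frac1\varepsilon$.

For fixed $\sigma$ and $p=\infty$, Zhou [16] proved $\log\mathcal N(\varepsilon,I_{\sigma,d})=O(\ell^{d+1})$ and conjectured that the right exponent is $\frac d2+1$. Kühn [10, Theorem 3] showed that the order is $\ell^{d+1}/(\log\ell)^d$ for $2\le p\le\infty$. He placed the limit points of the corresponding quotient between $\frac12(2/d)^d$ and $(2e/d)^d$, and asked whether it converges. Steinwart and Fischer [13] lowered the upper constant to $2^d/d!$. For $\sigma\ge1$ they also proved an upper bound of order $\sigma^d\ell^{d+1}/(\log\ell)^d$.

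For $p=2$ and fixed $\sigma$, the leading constant can be read off from the spectral results of Widom [15] and of Karol' and Nazarov [7]. For heat kernels on compact manifolds, Castillo, Kerkyacharian and Picard [3] obtained two-sided bounds of order $t^{-d/2}\ell^{d/2+1}$. Exact constants for classes of bounded holomorphic functions are treated in [1,5].

In this paper we find the exact asymptotics of $\log\mathcal N(\varepsilon,I_{\sigma,d})$, with an error term independent of $\sigma$ and $p$. The answer is built from the Legendre transform of $1/S$, where
$$S(\tau)=\frac1{\sinh^2\tau}+\frac1{\sinh^23\tau}+\frac1{\sinh^25\tau}+\cdots .$$
The two ends of this transform produce Zhou's exponent and Kühn's rate, each with its exact constant. To our knowledge, neither the uniform formula nor the transition function was known before, even for $d=1$ and $p=2$.

The main step is the explicit solution of an obstacle problem in the plane, which determines all singular values in dimension one up to polynomial factors. Several general ideas are borrowed. Finski [4] relates exponentially small eigenvalues of Toeplitz operators on projective manifolds to plurisubharmonic envelopes. Our upper estimate adapts the division by Blaschke products used in the theory of widths [6]. Our lower estimate combines weighted Fekete points [12] with the Ohsawa–Takegoshi theorem [11], whose use with envelopes is familiar from Bergman kernel asymptotics [2].

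Section 2 collects the tools. Section 3 contains the main theorem, its proof and its limiting cases. Section 4 deals with small deviations.

## 2. Preliminaries

Unless stated otherwise, the positive constants $C,c$ and those implied by $O(\cdot)$ depend at most on $d$. We write $f\sim g$ if $f/g\to1$. Throughout,
$$a=\sigma/\sqrt2,\qquad J=[-a,a],\qquad V=\max(1,\sigma)^d .$$

### 2.1. Two classical entropy estimates

**Lemma 1.** (a) *If $T$ is a compact operator between real Hilbert spaces with singular values $t_i$, then*
$$\sum_i\log_+\frac{t_i}{\delta}\le\log\mathcal N(\delta,T)\le\sum_i\log_+\frac{6t_i}{\delta}.$$

(b) *For $0<\delta\le1$, the unit ball of $C^d([-1,1]^d)$ is a union of at most $e^{C/\delta}$ sets of diameter at most $\delta$ in the sup-norm.*

Part (b) is due to Kolmogorov and Tihomirov [8]. The lower bound in (a) follows by projecting onto the axes with $t_i>\delta$ and comparing volumes. For the upper bound, discard the axes with $t_i\le\delta/2$. The remaining ellipsoid contains the ball of radius $\delta/2$, so volume comparison gives a $\delta/2$-net with at most $\prod(6t_i/\delta)$ points.

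### 2.2. The Gaussian RKHS as a space of entire functions

By [14], the functions $z^ne^{-z^2/2}/\sqrt{n!}$, $n\in\mathbb N_0$, form an orthonormal basis of the RKHS $H$ of the kernel $e^{-(x-x')^2/2}$ on any interval. Their tensor products do the same on cubes. Hence $H^{\otimes d}$ is the space of entire functions on $\mathbb C^d$ that are real on $\mathbb R^d$ and satisfy
$$\|f\|_H^2=\pi^{-d}\int_{\mathbb C^d}|f(x+iy)|^2e^{-2\|y\|_2^2}\,dx\,dy<\infty. \tag{1}$$
For $d=1$ the Cauchy–Schwarz inequality gives
$$|f(x+iy)|\le e^{y^2}\|f\|_H. \tag{2}$$
The substitution $x_j\mapsto a(2x_j-1)$ identifies $I_{\sigma,d}$ with the restriction $H^{\otimes d}\to L_p(J^d)$. The norms $\|\cdot\|_p$ always refer to *normalized* Lebesgue measure.

Let $m=\lceil\sigma\rceil$, so that $V\le m^d\le2^dV$, and split $J^d$ into $m^d$ congruent cubes $q$. Write $f_q$ for $f$ composed with the natural affine map of $[-1,1]^d$ onto $q$.

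**Lemma 2.** *For $f\in H^{\otimes d}$ and $k\in\mathbb N$,*
$$m^{-d}\sum_q\|f_q\|_{C^d([-1,1]^d)}\le Ck^{4d}\|f\|_1+Ce^{-k}V^{-1/2}\|f\|_H .$$

**Proof.** Let $\beta_q$ be the maximum of $|f_q|$ on the polydisc of radius $10$ about $0$. By the mean value inequality, $\beta_q^2$ is at most $C$ times the part of the integral (1) over the polydisc of radius $9$ about the center of $q$. These polydiscs have bounded overlap, since either $m=1$ or the cubes have side at least $1/\sqrt2$. Thus $\sum_q\beta_q^2\le C\|f\|_H^2$, and $m^{-d}\sum_q\beta_q\le CV^{-1/2}\|f\|_H$.

By Cauchy's estimates, the Taylor polynomial $P$ of $f_q$ of degree $k$ satisfies $\|f_q-P\|_{C^d}\le C5^{-k}\beta_q$. The inequalities of Markov and Nikol'skii give $\|P\|_{C^d}\le Ck^{2d}\|P\|_\infty\le Ck^{4d}\|P\|_1$. Hence $\|f_q\|_{C^d}\le Ck^{4d}\|f_q\|_1+Ce^{-k}\beta_q$, and we average over $q$. □

We use the following one-dimensional case of the Ohsawa–Takegoshi extension theorem.

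**Lemma 3** ([11]). *If $h$ is continuous and subharmonic on $\mathbb C$ and $z_0\in\mathbb C$, there is an entire function $g$ with $g(z_0)=1$ and*
$$\int_{\mathbb C}\frac{|g(z)|^2e^{-2h(z)}}{(1+|z-z_0|^2)^2}\,dx\,dy\le Ce^{-2h(z_0)},$$
*where $C$ is an absolute constant.*

### 2.3. The rate function

For $t\ge0$ define
$$\lambda(t)=\sup_{\tau>0}\Big(t\tau-\frac1{4S(\tau)}\Big),\qquad
\Lambda(t)=\sigma^2\lambda\Big(\frac t{\sigma^2}\Big)=\sup_{\tau>0}\Big(t\tau-\frac{a^2}{2S(\tau)}\Big). \tag{3}$$
For $\nu=(n_1,\dots,n_d)\in\mathbb N_0^d$ put $\Lambda(\nu)=\Lambda(n_1)+\dots+\Lambda(n_d)$. Our main term will be
$$\Psi(L)=\Psi_{\sigma,d}(L)=\sum_{\nu\in\mathbb N_0^d}\big(L-\Lambda(\nu)\big)_+ .$$

**Lemma 4.** *The function $\lambda$ is convex and strictly increasing, $\lambda(0)=0$, and the suprema in (3) are attained for $t>0$. For all $t\ge0$,*
$$\tfrac12\min(t,t^2)\le\lambda(t)\le\frac{\pi^2t^2}8,\qquad \lambda_+'(t)\le C\log(2+t), \tag{4}$$
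$$\lambda(t)=\frac{\pi^2t^2}8+O(t^3),\qquad \lambda(t)=\frac t2\log\frac{8t}e+O(1). \tag{5}$$
*Let $r$ be the inverse function of $\Lambda$. For $L\ge1$ and $|\delta|\le L$,*
$$\Psi(L)\ge cL(1+r(L))^d,\qquad cVL\le\Psi(L)\le CVL^{d+1}, \tag{6}$$
$$|\Psi(L+\delta)-\Psi(L)|\le C\frac{|\delta|}L\Psi(L). \tag{7}$$

**Proof.** From $0\le x^{-2}-\sinh^{-2}x\le\min(1,x^{-2})$ we get $0\le\frac{\pi^2}{8\tau^2}-S(\tau)\le\frac2\tau$. So $\frac1{4S}\ge\frac{2\tau^2}{\pi^2}$, and the difference is $O(\tau^3)$ as $\tau\to0$. This gives $\lambda(t)\le\pi^2t^2/8$. Choosing $\tau=\pi^2t/4$ for small $t$ gives the first formula in (5).

For $\tau\ge1$ we have $S=\sinh^{-2}\tau+O(e^{-6\tau})$. Hence $\frac1{4S}=\frac{e^{2\tau}}{16}+O(1)$ for all $\tau>0$, which gives the second formula in (5). The lower bound in (4) follows by taking $\tau=\min(t,1)$, since $1/S\le\sinh^2\tau\le2\tau^2$ there. These estimates also show that the supremum is attained. As a supremum of affine functions, $\lambda$ is convex. It is therefore strictly increasing, and $\lambda'_+(t)\le\lambda(2t)/t\le C\log(2+t)$.

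Let $M(L)=\#\{\nu:\Lambda(\nu)\le L\}$. Then $\Psi(L)=\int_0^LM$ and
$$(1+\lfloor r(L/d)\rfloor)^d\le M(L)\le(1+r(L))^d.$$
Since $r$ is concave and $r(0)=0$, it follows that
$$L(1+r(L))^d\ge\Psi(L)\ge\tfrac L2M(L/2)\ge cL(1+r(L))^d\ge c'LM(2L).$$
This proves (7). It also proves (6), because $\sigma\sqrt{8L}/\pi\le r(L)\le\max(2L,\sigma\sqrt{2L})$ by (4). □

## 3. Main result and proof

**Theorem 5.** *For every $d\in\mathbb N$ there are constants $C_d$ and $L_d$ with the following property. If $\sigma>0$, $1\le p\le\infty$ and*
$$L:=\log\frac1\varepsilon-\frac d2\log_+\sigma\ \ge L_d,$$
*then the embedding $I_{\sigma,d}:H_\sigma([0,1]^d)\to L_p([0,1]^d)$ satisfies*
$$\left|\frac{\log\mathcal N(\varepsilon,I_{\sigma,d})}{\Psi_{\sigma,d}(L)}-1\right|\le C_d\,\frac{\log L}{L}.$$

The theorem rests on the following one-dimensional result.

**Proposition 6.** *Let $s_0\ge s_1\ge\cdots$ be the singular values of $\max(1,\sigma)^{1/2}I_{\sigma,1}:H_\sigma([0,1])\to L_2([0,1])$. There is an absolute constant $C$ such that*
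$$\Big|\log\frac1{s_n}-\Lambda(n)\Big|\le C\log(2+\Lambda(n))\qquad\text{for all }\sigma>0,\ n\in\mathbb N_0 .$$

**Proof.** Steps 1–4 treat the principal range
$$\sigma\ge1,\qquad n>\sigma^{4/3}. \tag{8}$$
Here $n\ge2$ and $\sigma\le n$, and (4) gives $\frac12\sqrt n\le\Lambda(n)\le Cn^2$. So it suffices to prove $\log(1/s_n)=\Lambda(n)+O(\log n)$.

*Step 1. A change of variable and a phase function.* In Steps 1–3, sums over $k$ and $l$ run through the odd positive integers. Let $\tau$ be a maximizer in the definition of $\Lambda(n)$, and put $A=a/S(\tau)$. The derivative in $\tau$ vanishes at the maximizer, so
$$n=A^2\sum_k\frac{k\cosh k\tau}{\sinh^3k\tau},\qquad\Lambda(n)=n\tau-\frac{A^2}2S(\tau). \tag{9}$$
For $w=\theta+iv$ with $|v|<2\tau$, define
$$Z(w)=-A\sum_k\frac{\cos kw}{\sinh^2k\tau},\qquad F(w)=\frac A{2\sin w}+A\sum_k(\coth k\tau-1)\sin kw .$$
Then $Z(\mathbb R)=J$. For $v>0$ we have $\frac1{2\sin w}=-i\sum_ke^{ikw}$, and therefore
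$$F(w)=A\sum_k\frac{\sin k(w-i\tau)}{\sinh k\tau}\qquad(0<v<2\tau). \tag{10}$$
In particular,
$$F(\theta+i\tau)=\operatorname{Im}Z(\theta+i\tau)=A\sum_k\frac{\sin k\theta}{\sinh k\tau}=:Y(\theta). \tag{11}$$

The poles of $F$ are cancelled by zeros of $Z'$. Thus $2FZ'$ is holomorphic for $|v|<2\tau$. It is even, $\pi$-periodic and real on $\mathbb R$. Its mean over a period is real and is the same on every horizontal line. On the line $v=\tau$ its real part is
$$2Y(\theta)\cdot A\sum_k\frac{k\cosh k\tau}{\sinh^2k\tau}\sin k\theta,$$
so the mean equals $n$ by (9). Put
$$\Theta(w)=2\int_0^wF(\zeta)Z'(\zeta)\,d\zeta .$$
Then $\Theta(w)-nw$ is odd, $\pi$-periodic and real on $\mathbb R$.

By (11), $\frac d{d\theta}\operatorname{Im}\Theta(\theta+i\tau)=2YY'$. The means of $\operatorname{Im}\Theta(\theta+i\tau)$ and $Y^2$ are $n\tau$ and $A^2S(\tau)/2$, respectively. Hence (9) yields the key identity
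$$\operatorname{Im}\Theta(\theta+i\tau)=\Lambda(n)+Y(\theta)^2. \tag{12}$$
The periodic harmonic function $\operatorname{Im}\Theta$ vanishes for $v=0$ and is positive for $v=\tau$. It is therefore positive for $0<v\le\tau$, and Hopf's lemma gives $\Theta'>0$ on $\mathbb R$.

*Step 2. Upper estimate.* The function $\cos\Theta$ is even and $2\pi$-periodic. By Step 1, its zeros in $|v|\le\tau$ are real and simple. Since $\Theta(0)=0$ and $\Theta(\pi)=n\pi$, they are $\pm\theta_1,\dots,\pm\theta_n$ modulo $2\pi$, with $\theta_j\in(0,\pi)$.

Suppose that $\|f\|_H\le1$ and that $f$ vanishes at $Z(\theta_1),\dots,Z(\theta_n)$. Then $(f\circ Z)/\cos\Theta$ is holomorphic and periodic on $|v|\le\tau$. By (2) and (12), its modulus on the two boundary lines is at most
$$\frac{e^{Y^2}}{\sinh(\Lambda(n)+Y^2)}\le\frac1{\sinh\Lambda(n)} .$$
As $|\cos\Theta|\le1$ on $\mathbb R$, the maximum principle gives $|f|\le1/\sinh\Lambda(n)$ on $J$. We have imposed $n$ linear conditions on $f$, so the minimax principle yields
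$$s_n\le\frac{\sqrt\sigma}{\sinh\Lambda(n)}\le C\sqrt n\,e^{-\Lambda(n)} .$$

*Step 3. The obstacle problem.* We construct an open set $\Omega\supset J$ and a continuous subharmonic function $u$ on $\mathbb C$, harmonic in $\Omega\setminus J$, such that
$$u(x+iy)\le y^2\ \text{ on }\mathbb C,\qquad u=-\Lambda(n)\ \text{ on }J,\qquad \tfrac1{2\pi}(\Delta u)(J)=n. \tag{13}$$

For $0<\theta<\pi$ and $t>0$, the function
$$\chi(t,\theta)=\sum_ke^{-kt}\sin k\theta=\frac{\cosh t\,\sin\theta}{2(\cosh^2t-\cos^2\theta)}$$
satisfies $\chi>0$ and $\partial_t\chi<0$. Insert $1/\sinh k\tau=2\sum_le^{-kl\tau}$, and its derivative in $\tau$, into the series of Step 1. For $0<\theta<\pi$ and $0<v\le\tau$ we obtain
$$\operatorname{Re}F(\theta+iv)=A\sum_l\big[\chi((l-1)\tau+v,\theta)+\chi((l+1)\tau-v,\theta)\big]>0, \tag{14}$$
$$\operatorname{Re}Z'(\theta\pm i\tau)=-2A\sum_l l\,(\partial_t\chi)(l\tau,\theta)>0 .$$
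In particular $Y>0$ on $(0,\pi)$. Since $\operatorname{Re}Z'$ vanishes for $\theta=0$ and $\theta=\pi$, the minimum principle also gives $Z'>0$ on $(0,\pi)$.

Consider the rectangle $(0,\pi)\times(0,\tau)$, and let $b=-Z(i\tau)>a$. The map $Z$ sends its left, lower and right sides monotonically onto $[-b,-a]$, $J$ and $[a,b]$. It sends the upper side injectively onto the graph of a function $\gamma$ on $[-b,b]$, which is positive inside and zero at the endpoints. By the argument principle, $Z$ maps the rectangle conformally onto
$$\Omega_+=\{x+iy:|x|<b,\ 0<y<\gamma(x)\},$$
and it is a homeomorphism of the closures.

Let $\Omega=\{x+iy:|x|<b,\ |y|<\gamma(x)\}$. By reflection, $Z$ maps the cylinder $\{0<v<\tau\}/2\pi\mathbb Z$ conformally onto $\Omega\setminus J$. We have $Z'\ne0$ on the whole line $v=\tau$, since at $\theta=0,\pi$ its values are $\pm iA\sum_kk/\sinh k\tau$. Thus $\partial\Omega$ is a regular analytic curve. Define
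$$u(Z(w))=\operatorname{Im}\Theta(w)-\Lambda(n)\quad(0\le v\le\tau),\qquad u(x+iy)=y^2\quad\text{outside }\Omega .$$
By (12), $u$ is continuous. It is symmetric about the real axis, equals $-\Lambda(n)$ on $J$, and is harmonic in $\Omega\setminus J$. There
$$(u_y+iu_x)(Z(w))=\Theta'(w)/Z'(w)=2F(w).$$
By (11), the gradients of $u$ and $y^2$ agree on $\partial\Omega$. Hence $\Delta u$ has no mass on that curve, and $u$ is subharmonic off $J$. At each point of $J$ it has a local minimum, so the sub-mean inequality holds there too. The flux formula gives
$$\frac1{2\pi}(\Delta u)(J)=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\Theta'(\theta+iv)\,d\theta=n .$$

It remains to prove $u\le y^2$. The function $u_y-2y$ is harmonic in $\Omega_+$ and tends to zero on the graph of $\gamma$. By (14), its lower limits on $[-b,b]$ are nonnegative. It is therefore nonnegative in $\Omega_+$. So $u-y^2$ is nondecreasing along each vertical segment of $\Omega_+$ and vanishes at its upper end. This proves (13).

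*Step 4. Lower estimate.* Take the function $u$ of Step 3 with $n+2$ in place of $n$. Let $\mu$ be the restriction of $\frac1{2\pi}\Delta u$ to $J$, and put
$$U(z)=\int\log|z-x|\,d\mu(x),\qquad h=u-U .$$
By the Riesz decomposition, $h$ is harmonic in $\Omega$ and subharmonic on $\mathbb C$. Consequently both $h$ and $U$ are continuous.

Choose $x_0,\dots,x_n\in J$ maximizing $\prod_{i<j}|x_i-x_j|\prod_je^{-U(x_j)}$. The Lagrange polynomials $P_j$ of these nodes satisfy $|P_j|e^{-U}\le e^{-U(x_j)}$ on $J$.

If $P\neq0$ is a polynomial of degree at most $n+2$, then $\log|P|-U$ is subharmonic off $J$ and bounded above at infinity. So $|P|e^{-U}$ attains its maximum on $J$. Applying this to $P_j$ and to $(z-x_j)^2P_j$, we find
$$(1+|z-x_j|^2)\,|P_j(z)|\le(1+4a^2)\,e^{U(z)-U(x_j)}\qquad(z\in\mathbb C).$$
Let $g_j$ be given by Lemma 3 for $h$ and $z_0=x_j$. Since $h+U=u\le y^2$,
$$\int_{\mathbb C}|g_jP_j|^2e^{-2y^2}dx\,dy\le C(1+4a^2)^2e^{-2u(x_j)}\le Cn^4e^{2\Lambda(n+2)} .$$
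By (1), the functions $f_j(z)=\frac12\big(g_j(z)+\overline{g_j(\bar z)}\big)P_j(z)$ belong to $H$. They satisfy $f_j(x_i)=\delta_{ij}$ and $\|f_j\|_H\le Cn^2e^{\Lambda(n+2)}$.

Every $f$ in their $(n+1)$-dimensional span equals $\sum_jf(x_j)f_j$. With Lemma 2 for $d=1$, this gives for every $k\in\mathbb N$
$$\|f\|_H\le Cn^3e^{\Lambda(n+2)}\|f\|_\infty\le Cn^4e^{\Lambda(n+2)}\big(k^4\|f\|_2+e^{-k}\|f\|_H\big).$$
For a suitable $k=O(n^2)$ the last term can be absorbed into the left side. Hence $s_n\ge cn^{-12}e^{-\Lambda(n+2)}$. By (4), $\Lambda(n+2)-\Lambda(n)\le C\log n$. This settles the range (8).

*Step 5. The remaining ranges.*

*Case $\sigma\ge1$, $n\le\sigma^{4/3}$.* By (5), $2\Lambda(n)=\pi^2n^2/(8a^2)+O(1)$. The numbers $\kappa_n=s_n^2/\sqrt\pi$ are the eigenvalues of the integral operator $K$ on $L_2(J,dx)$ with kernel $G(x-x')$, where $G$ is the standard normal density.

Let $g$ be a unit vector in the span of the first $n+1$ Dirichlet eigenfunctions of $J$, extended by zero. Its unitary Fourier transform satisfies $\int\xi^2|\hat g|^2\le\pi^2(n+1)^2/(4a^2)$. Jensen's inequality, applied to $\langle Kg,g\rangle=\int e^{-\xi^2/2}|\hat g|^2$, shows that
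$$\kappa_n\ge\exp\Big(-\frac{\pi^2(n+1)^2}{8a^2}\Big).$$

Next put $a'=a+n/a$. The operator on $L_2([-a',a'],dx)$ with kernel $\sum_{j\in\mathbb Z}G(x-x'+2a'j)$ has the eigenvalues $\exp(-\pi^2j^2/(2a'^2))$, $j\in\mathbb Z$. By Schur's test, its compression to $J$ differs from $K$ in norm by at most $\int_{|x|\ge2n/a}G\le e^{-2n^2/a^2}$. Hence
$$\kappa_n\le\exp\Big(-\frac{\pi^2n^2}{8a'^2}\Big)+\exp\Big(-\frac{2n^2}{a^2}\Big).$$
Now $n^2/a'^2\ge n^2/a^2-2n^3/a^4$, and both $n^3/a^4$ and $(n+1)/a^2$ are bounded. We conclude that $\log(1/s_n)=\Lambda(n)+O(1)$.

*Case $\sigma<1$.* Testing with $e^{-z^2/2}$ and using (2) gives $e^{-1/4}\le s_0\le1$. Let $n\ge1$. By (4) and (5),
$$\Lambda(n)\ge\frac n2,\qquad\Lambda(n)=\frac n2\log\frac{4n}{ea^2}+O(1).$$
Write $f=e^{-z^2/2}g$, so that $|g(z)|\le e^{|z|^2/2}\|f\|_H$ by (2). On the ellipse $E_\tau=\{a\cos(\theta+i\tau):\theta\in\mathbb R\}$ we have $a\sinh\tau\le|z|\le a\cosh\tau$.

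Choose $e^{2\tau}=4n/a^2\ge8$. Then $|z|^2\le n+1$ on $E_\tau$. The $j$-th Chebyshev coefficient of $g$ on $J$ has modulus at most $2e^{-j\tau}\max_{E_\tau}|g|$. Keeping only the terms with $j<n$, we obtain
$$s_n\le Ce^{-n\tau+n/2}\le Ce^{-\Lambda(n)}.$$

Conversely, let $g=\sum_{j\le n}c_jz^j$ be a real polynomial with $\max_J|g|=1$. For every $\tau>0$, Bernstein's inequality gives $|g|\le e^{n\tau}$ on $E_\tau$. Since $1/S(\tau)\le\sinh^2\tau$, it follows that $|g(z)|\le e^{\Lambda(n)+|z|^2/2}$ on $\mathbb C$. Cauchy's estimate on $|z|=\sqrt j$ and Stirling's formula yield $j!\,c_j^2\le C\sqrt{j+1}\,e^{2\Lambda(n)}$. Thus $\|f\|_H\le Cne^{\Lambda(n)}$, while Nikol'skii's inequality gives $\|f\|_2\ge c/n$. Therefore $s_n\ge cn^{-2}e^{-\Lambda(n)}$. □

**Proof of Theorem 5.** Write $\mathcal H_p(L)=\log\mathcal N(e^{-L}V^{-1/2},I_{\sigma,d})$ for the target space $L_p$. This is nondecreasing in $L$ and in $p$.

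*Step 1. The $L_2$-norm.* The singular values of $V^{1/2}I_{\sigma,d}$ are the products $s_\nu=s_{n_1}\cdots s_{n_d}$. By Lemma 1(a),
$$\sum_\nu\Big(L-\log\frac1{s_\nu}\Big)_+\le\mathcal H_2(L)\le\sum_\nu\Big(L+\log6-\log\frac1{s_\nu}\Big)_+ .$$
Proposition 6 gives $|\log(1/s_\nu)-\Lambda(\nu)|\le C\log(2+\Lambda(\nu))$. If $L$ is large in terms of $d$, only indices with $\Lambda(\nu)\le2L$ contribute to these sums. Consequently
$$\Psi(L-C\log L)\le\mathcal H_2(L)\le\Psi(L+C\log L). \tag{15}$$

*Step 2. Comparison of the norms.* We show that
$$\mathcal H_\infty(L-C\log L)\le\mathcal H_1(L)+CV\qquad(L\ge2). \tag{16}$$
Let $\varepsilon=e^{-L}V^{-1/2}$. The unit ball of $H^{\otimes d}$ is covered by $e^{\mathcal H_1(L)}$ translates of
$$D=\{f:\|f\|_H\le2,\ \|f\|_1\le2\varepsilon\}.$$
By Lemma 2 with $k=\lceil L\rceil$, every $f\in D$ satisfies
$$m^{-d}\sum_q\|f_q\|_{C^d}\le\eta:=CL^{4d}\varepsilon.$$
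The positive integers $j_q=1+\lfloor\|f_q\|_{C^d}/\eta\rfloor$ therefore have sum at most $2m^d$. There are at most $4^{m^d}$ such families $(j_q)$.

Fix one family and apply Lemma 1(b) on each cube, with $\delta=1/j_q$. This divides the corresponding functions into at most $\prod_qe^{Cj_q}\le e^{2Cm^d}$ sets of sup-norm diameter at most $\eta$. So $D$ is covered by $e^{CV}$ balls of radius $\eta$ in $C(J^d)$, and (16) follows.

Since $\mathcal H_2$ and $\mathcal H_p$ both lie between $\mathcal H_1$ and $\mathcal H_\infty$, (15) and (16) give, for large $L$,
$$\Psi(L-C\log L)-CV\le\mathcal H_p(L)\le\Psi(L+C\log L)+CV .$$
The theorem now follows from (6) and (7). □

When $\sigma$ is bounded away from zero, the main term reduces to a function of one variable,
$$\Phi_d(\alpha)=\int_{[0,\infty)^d}\big(\alpha-\lambda(t_1)-\dots-\lambda(t_d)\big)_+\,dt .$$

**Corollary 7.** *Fix $\sigma_0>0$. Let $\sigma\ge\sigma_0$, $p\in[1,\infty]$ and $\varepsilon$ vary in any way such that $L\to\infty$, and put $\alpha=L/\sigma^2$. Then*
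$$\log\mathcal N(\varepsilon,I_{\sigma,d})=\sigma^{2d+2}\,\Phi_d(\alpha)\Big(1+O\Big(\frac{\log L}L\Big)\Big), \tag{17}$$
*with a constant depending only on $d$ and $\sigma_0$. If $\alpha\to0$, then*
$$\log\mathcal N(\varepsilon,I_{\sigma,d})\sim\frac{(2/\pi)^{d/2}}{\Gamma(\frac d2+2)}\,\sigma^dL^{\frac d2+1}. \tag{18}$$
*If $\alpha\to\infty$, then*
$$\log\mathcal N(\varepsilon,I_{\sigma,d})=\frac{2^d}{(d+1)!}\,L^{d+1}\bigg(\log\frac{16\alpha}{\log\alpha}-\sum_{j=1}^{d+1}\frac1j+o(1)\bigg)^{-d}. \tag{19}$$

**Proof.** The function $(L-\sum_j\Lambda(t_j))_+$ is nonincreasing in each variable, and its integral over $[0,\infty)^d$ is $\sigma^{2d+2}\Phi_d(\alpha)$. This integral lies between the sums over $\mathbb N^d$ and over $\mathbb N_0^d$. By (6),
$$0\le\Psi(L)-\sigma^{2d+2}\Phi_d(\alpha)\le dL(1+r(L))^{d-1}\le\frac{C\,\Psi(L)}{1+r(L)} .$$
By convexity, $\Lambda(t)$ is nonincreasing in $\sigma$. Hence (5) gives $r(L)\ge c(\sigma_0)L/\log L$ for large $L$, and (17) follows.

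As $\alpha\to0$, we have $t_j=O(\sqrt\alpha)$ on the support of the integrand of $\Phi_d$. So (5) gives
$$\Phi_d(\alpha)\sim\int_{[0,\infty)^d}\Big(\alpha-\frac{\pi^2}8\|t\|_2^2\Big)_+dt=\frac{(2/\pi)^{d/2}}{\Gamma(\frac d2+2)}\,\alpha^{\frac d2+1},$$
which is (18).

As $\alpha\to\infty$, replace $\lambda(t)$ by $\frac t2\log\frac{8t}e$. By (5), $\Phi_d(\alpha)$ lies between the values of the new integral at $\alpha\pm C$. Write $t=\rho\omega$ with $\omega_j\ge0$ and $\sum\omega_j=1$, and let $d\omega$ be the uniform probability measure on this simplex. Then $dt=\rho^{d-1}d\rho\,d\omega/(d-1)!$ and
$$\sum_j\frac{t_j}2\log\frac{8t_j}e=\frac\rho2\log(c_\omega\rho),\qquad c_\omega=\frac8e\prod_j\omega_j^{\omega_j}.$$
The integrand is positive for $\rho<2\alpha/W_\omega$, where $W_\omega>0$ solves $W_\omega e^{W_\omega}=2c_\omega\alpha$. Integrating in $\rho$, we get
$$\Phi_d(\alpha)=\big(1+O(1/\alpha)\big)\,\frac{2^d\alpha^{d+1}}{(d+1)!}\int\Big(W_\omega^{-d}+\frac d{d+1}W_\omega^{-d-1}\Big)d\omega . \tag{20}$$
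Uniformly in $\omega$ we have $W_\omega=\log\frac\alpha{\log\alpha}+\log(2c_\omega)+o(1)$. A beta integral gives $\int\log(2c_\omega)\,d\omega=\log16-\sum_{j\le d}1/j$. Expanding (20) to first order in $1/\log\alpha$ proves (19). □

**Remark 8.** For fixed $\sigma$ we have $L=\ell+O(1)$. Thus, for all $1\le p\le\infty$,
$$\lim_{\varepsilon\to0}\frac{(\log\log\frac1\varepsilon)^d}{(\log\frac1\varepsilon)^{d+1}}\,\log\mathcal N(\varepsilon,I_{\sigma,d})=\frac{2^d}{(d+1)!},$$
which answers the question in [10, Remark 4]. Formulas (17) and (20) give the entropy with relative error $O(\log\ell/\ell)$, and so determine the corrections of every order in $1/\log\ell$.

**Remark 9.** In the setting of Corollary 7, the entropy has order $\sigma^dL^{d/2+1}$ precisely when $L=O(\sigma^2)$. This is the range in which the exponent conjectured by Zhou is correct.

Some restriction on $L$ in Theorem 5 is necessary. For $p\le2$, Proposition 6 gives $\|I_{\sigma,d}\|\le CV^{-1/2}$, so a single ball suffices once $L\le-C$. We make no claim about the growth of the constants with $d$.

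## 4. An application to small deviations

Let $X_{\sigma,d}$ be the centered Gaussian field on $[0,1]^d$ with covariance $\exp(-\sigma^2\|x-y\|_2^2)$, and put
$$\varphi(\varepsilon)=-\log\mathbb P\big(\|X_{\sigma,d}\|_p\le\varepsilon\big).$$
For fixed $\sigma$, Kühn [10, Theorem 6] showed that $\varphi$ has order $\ell^{d+1}/(\log\ell)^d$ when $2\le p\le\infty$. Karol' and Nazarov [7, Proposition 4.2] found the constant $2^d/(d+1)!$ for $p=2$.

We use the inequalities of Kuelbs and Li [9] in the following standard form, valid for all $\varepsilon,\rho>0$:
$$\log\mathcal N\Big(\frac{2\varepsilon}\rho,I_{\sigma,d}\Big)\le\varphi(\varepsilon)+\frac{\rho^2}2,\qquad
\varphi(2\varepsilon)\le\log2+\log\mathcal N\Big(\frac{\varepsilon}{\sqrt{2\varphi(\varepsilon)}},I_{\sigma,d}\Big). \tag{21}$$
The resulting formula needs no relation between $\varepsilon$ and $\sigma$.

**Theorem 10.** *As $\ell=\log\frac1\varepsilon\to\infty$, uniformly in $\sigma>0$ and $1\le p\le\infty$,*
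$$-\log\mathbb P\big(\|X_{\sigma,d}\|_p\le\varepsilon\big)=\Psi_{\sigma,d}(\ell)\Big(1+O\Big(\frac{\log\ell}\ell\Big)\Big).$$

**Proof.** The first inequality in (21), with $\rho=2\sqrt V$, gives $\varphi(\varepsilon)\ge\mathcal H_p(\ell)-2V$. The second reads
$$\varphi(2\varepsilon)\le\log2+\mathcal H_p\Big(\ell+\frac12\log\frac{2\varphi(\varepsilon)}V\Big). \tag{22}$$
By Theorem 5, (6) and monotonicity, $\mathcal H_p(L)\le CV(1+L_+)^{d+1}$ for all real $L$.

The number $B=\sup_{0<\varepsilon\le1}\varepsilon\varphi(\varepsilon)/V$ is finite for each $\sigma$, by Kühn's sup-norm estimate quoted above. For $\varepsilon\le\frac12$, (22) gives
$$\varphi(2\varepsilon)\le CV\big(\ell+\log(2+B)\big)^{d+1}.$$
Multiplying by $2\varepsilon/V$ and taking the supremum, we find $B\le C\log^{d+1}(2+B)$. Thus $B\le C$, and the last display shows that $\varphi(\varepsilon)\le CV(1+\ell)^{d+1}$ for $\varepsilon\le1$.

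Insert this bound into (22), with $\varepsilon/2$ in place of $\varepsilon$. For large $\ell$ we obtain
$$\mathcal H_p(\ell)-2V\le\varphi(\varepsilon)\le\log2+\mathcal H_p(\ell+C\log\ell).$$
Theorem 5, (6) and (7) complete the proof. □

**Remark 11.** Formulas (17)–(19) therefore hold for $\varphi(\varepsilon)$, with $\ell$ in place of $L$. In particular, they give the strong equivalence asked for in [10, Remark 8] for the logarithms of the small deviation probabilities, including the sup-norm case.

## References

[1] O.F. Bandtlow, S. Nivoche, New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces, arXiv:1906.00918.

[2] R.J. Berman, Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$, Indiana Univ. Math. J. 58 (2009) 1921–1946.

[3] I. Castillo, G. Kerkyacharian, D. Picard, Thomas Bayes' walk on manifolds, Probab. Theory Related Fields 158 (2014) 665–710.

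[4] S. Finski, Small eigenvalues of Toeplitz operators, Lebesgue envelopes and Mabuchi geometry, arXiv:2502.01554.

[5] S. Finski, Metric entropy of the space of holomorphic functions, arXiv:2607.18890.

[6] S.D. Fisher, C.A. Micchelli, The $n$-width of sets of analytic functions, Duke Math. J. 47 (1980) 789–801.

[7] A.I. Karol', A.I. Nazarov, Small ball probabilities for smooth Gaussian fields and tensor products of compact operators, arXiv:1009.4412.

[8] A.N. Kolmogorov, V.M. Tihomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, Amer. Math. Soc. Transl. (2) 17 (1961) 277–364.

[9] J. Kuelbs, W.V. Li, Metric entropy and the small ball problem for Gaussian measures, J. Funct. Anal. 116 (1993) 133–157.

[10] T. Kühn, Covering numbers of Gaussian reproducing kernel Hilbert spaces, J. Complexity 27 (2011) 489–499.

[11] T. Ohsawa, K. Takegoshi, On the extension of $L^2$ holomorphic functions, Math. Z. 195 (1987) 197–204.

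[12] E.B. Saff, V. Totik, Logarithmic Potentials with External Fields, Springer, Berlin, 1997.

[13] I. Steinwart, S. Fischer, A closer look at covering number bounds for Gaussian kernels, J. Complexity 62 (2021) 101513.

[14] I. Steinwart, D. Hush, C. Scovel, An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels, IEEE Trans. Inform. Theory 52 (2006) 4635–4643.

[15] H. Widom, Asymptotic behavior of the eigenvalues of certain integral equations. II, Arch. Rational Mech. Anal. 17 (1964) 215–229.

[16] D.-X. Zhou, The covering number in learning theory, J. Complexity 18 (2002) 739–767.
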